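\documentclass[12pt,technote,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\bS}{\mathbb{S}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Jm}{J_{\max}}
\newcommand{\Jh}{\widehat{J}}
\newcommand{\pih}{\widehat{\pi}}
\newcommand{\Cc}{C_{\varrho,\mu}}

\begin{document}

\title{A Short Proof of the Finite-sample Bound for Risk-aware Approximate Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider simulation-based approximate value iteration for Markov decision processes with a coherent Markov risk measure. Yu, Haskell and Xu bounded the $p$-norm loss of its greedy policy by means of point-wise error bounds, products of stochastic kernels, a resolvent, and Pollard's inequality. We give a short, self-contained proof that uses none of these. The Bellman operators contract by the discount factor from each member of a sequence of seminorms to the preceding one, and this lets the textbook supremum norm argument deliver the $p$-norm theorem. The assumptions and the error bound are unchanged. We also show that the covering radius in the original statement lacks a necessary normalizing factor when $p>1$, and we supply it.
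\end{abstract}

\section{Introduction}

Markov decision processes (MDPs) with Markov risk measures \cite{Rus10} model sequential decisions in which the variability of the cost matters along with its mean. They obey a minimax Bellman equation, which cannot be solved exactly on a large state space. Yu, Haskell and Xu \cite{YHX} therefore proposed to estimate the Bellman update at randomly drawn states and to fit a function to the estimates. Their main result \cite[Theorem 1]{YHX} is a high-probability bound on the loss of the resulting policy in a weighted $p$-norm.

In the supremum norm, bounds of this kind follow in a few lines from contraction \cite{SY94,BT96}. Contraction fails in a weighted $p$-norm, and two ways around this are known. The first, due to Munos \cite{Mun07} and to Munos and Szepesv\'ari \cite{MS08}, traps the error point-wise between two sums of products of kernels, applies a resolvent to pass to the policy loss, and renormalizes the resulting operators into probability kernels before integrating. It was streamlined in \cite{Sch12}, and its point-wise bounds remain in use \cite{HCK26}. The proof in \cite[Lemmas 5--7]{YHX} follows this route, and it is the only proof of the risk-aware theorem that we know.

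The second way, which is the closest to ours, is a recursion on norms taken under reachable distributions. Chen and Jiang \cite{CJ19} use it for risk-neutral fitted $Q$-iteration, and Panaganti et al.\ \cite{PXKG22} use it for a robust variant. The analysis in \cite{CJ19} treats the squared loss and a finite function class, assumes a single bound on the density ratios at all times, and reaches the expected return of the policy through a separate performance difference argument. It does not give the theorem of \cite{YHX}, where the density ratios may grow with time and the loss is measured in a $p$-norm.

Our first contribution is to reduce all error propagation in \cite{YHX} to one inequality. Let $\|f\|_{(M)}$ be the largest $p$-norm of $f$ under a state distribution reachable in exactly $M$ steps. Then the Bellman operator $T$ satisfies
\[
\|Tf-Tg\|_{(M)}\leq\gamma\|f-g\|_{(M+1)},
\]
and so does the operator $T^{\pi}$ of every policy. The idea of passing to the next reachable distribution comes from \cite{CJ19}. What we add is to grade the seminorms by time and to use the same inequality for $T^\pi$. The supremum norm argument then goes through with only a shift of index, for both the value error and the policy loss, and it produces exactly the constant of \cite{YHX}.

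Our second contribution concerns the sampling error. We keep the usual comparison of empirical and true norms \cite[Lemma 1]{MS08}, but replace Pollard's inequality \cite{Pol84} by one exponential moment bound, obtained by standard symmetrization \cite[Section 2.3]{VW96} and proved here in full. The computation shows that the covering radius printed in \cite{YHX} presupposes normalized costs when $p>1$. We prove the theorem for every cost scale and show by example that the normalization is needed.

Section \ref{sec:prelim} fixes the model. Section \ref{sec:main} states the algorithm and the theorem, and Section \ref{sec:proof} derives the theorem from three lemmas. Section \ref{sec:radius} gives the example, and Section \ref{sec:concl} concludes. The lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Classical MDP}

Let $(\bS,\bA,P,c,\gamma)$ be a discounted MDP with compact state space $\bS\subset\mathbb{R}^d$, finite action set $\bA$, transition kernel $P$, measurable cost $c$, and discount factor $\gamma\in(0,1)$. A policy is a measurable map $\pi:\bS\to\bA$.

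\begin{assumption}\label{as:cost}
There is a constant $c_{\max}>0$ with $0\leq c\leq c_{\max}$ on $\bS\times\bA$.
\end{assumption}

Put $\Jm\triangleq c_{\max}/(1-\gamma)$. We write $B(\bS)$ for the bounded measurable functions on $\bS$, and $B(\bS;\Jm)$ for those with $\|f\|_\infty\leq\Jm$.

\subsection{Risk-aware MDP}

The coherent one-step risk of $f(Y)$, where $Y\sim P(\cdot|s,a)$, is taken in its dual form \cite{Rus10,YHX},
\begin{equation}\label{eq:dual}
\rho_{s,a}(f)=\max_{\nu\in\cQ(s,a)}\int f\,d\nu ,
\end{equation}
with $\cQ(s,a)$ a set of probability measures on $\bS$. The Bellman operators are
\[
[T^{\pi}f](s)=c(s,\pi(s))+\gamma\rho_{s,\pi(s)}(f),\qquad
[Tf](s)=\min_{a\in\bA}\{c(s,a)+\gamma\rho_{s,a}(f)\}.
\]
Each is a supremum norm contraction of $B(\bS;\Jm)$ into itself. Their fixed points are the risk-to-go $J^{\pi}$ of the policy and the optimal risk-to-go $J^*$. A policy $\pi$ is greedy for $f$ if $T^{\pi}f=Tf$.

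Call a stochastic kernel $Q$ \emph{admissible} if there is a policy $\pi$ with $Q(\cdot|s)\in\cQ(s,\pi(s))$ for all $s$. We adopt the measurability conventions that are implicit in \cite{YHX}. First, for each $f$ and $a$, a maximizer in \eqref{eq:dual} can be chosen measurably in $s$. Second, the fitted functions below exist, and they, the suprema over the function class, and the covering numbers are measurable in the samples.

\subsection{Notation}

Fix $1\leq p<\infty$, a sampling distribution $\mu$, an evaluation distribution $\varrho$, and a class $\cF\subset B(\bS;\Jm)$. We write $\|f\|_{p,\nu}=(\int|f|^p\,d\nu)^{1/p}$, $[Qf](s)=\int f(y)\,Q(dy|s)$, and $\nu Q=\int Q(\cdot|s)\,\nu(ds)$. The approximation error and the inherent Bellman error are
\[
d_{p,\mu}(g,\cF)\triangleq\inf_{f\in\cF}\|f-g\|_{p,\mu},\qquad
d_{p,\mu}(T\cF,\cF)\triangleq\sup_{f\in\cF}d_{p,\mu}(Tf,\cF).
\]
An $r$-cover of $\cF$ on $s_1,\dots,s_n$ is a subset of $\cF$ that contains, for each $f\in\cF$, some $f'$ with $n^{-1}\sum_i|f(s_i)-f'(s_i)|\leq r$. The covering number $\cN(r,\cF,n,\mu)$ is the expected size of a smallest $r$-cover when the $s_i$ are i.i.d.\ with law $\mu$.

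\section{The algorithm and main result}\label{sec:main}

Algorithm \ref{alg} is the method of \cite{YHX}. It uses an estimator $\hat\rho_m$ of the one-step risk from $m$ simulated transitions, and it draws fresh samples in every iteration.

\begin{algorithm}[!ht]
\caption{Approximate value iteration \cite{YHX}}\label{alg}
\begin{algorithmic}[1]
\STATE Start from $\Jh_0\in\cF$.
\FOR{$k=0,\dots,K-1$}
\STATE Draw $s_1,\dots,s_n$ i.i.d.\ from $\mu$.
\STATE For each $i$ and $a$, draw $Y^{i,a}_1,\dots,Y^{i,a}_m$ i.i.d.\ from $P(\cdot|s_i,a)$.
\STATE Set $y_i=\min_{a\in\bA}\{c(s_i,a)+\gamma\hat\rho_m(\{\Jh_k(Y^{i,a}_j)\}_{j=1}^m)\}$ for each $i$.
\STATE Choose $\Jh_{k+1}\in\arg\min_{f\in\cF}\sum_{i=1}^n|f(s_i)-y_i|^p$.
\ENDFOR
\STATE Return a policy $\pih_K$ that is greedy for $\Jh_K$.
\end{algorithmic}
\end{algorithm}

The two remaining assumptions of \cite{YHX} concern the estimator and the reachable distributions.

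\begin{assumption}\label{as:est}
There is a function $\theta$, with $\theta(\eta,m)\to0$ as $m\to\infty$ for each $\eta>0$, such that
\[
\mathbb{P}\big(|\rho_{s,a}(J)-\hat\rho_m(\{J(Y_j)\}_{j=1}^m)|>\eta\big)\leq\theta(\eta,m)
\]
for all $(s,a)$ and $J\in B(\bS;\Jm)$, where the $Y_j$ are i.i.d.\ with law $P(\cdot|s,a)$.
\end{assumption}

Let $\cD_0\triangleq\{\varrho\}$ and $\cD_{M+1}\triangleq\{\nu Q:\nu\in\cD_M,\ Q\text{ admissible}\}$.

\begin{assumption}\label{as:conc}
For $M\geq1$, every $\nu\in\cD_M$ has a density with respect to $\mu$, and the numbers $c_M\triangleq\sup_{\nu\in\cD_M}\|d\nu/d\mu\|_{L_\infty(\mu)}$ satisfy
\[
\Cc\triangleq(1-\gamma)^2\sum_{M\geq1}M\gamma^{M-1}c_M<\infty .
\]
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:cost}--\ref{as:conc} hold. Given $\varepsilon>0$ and $\delta\in(0,1)$, put
\[
\eta=\frac{\varepsilon(1-\gamma)^2}{16\gamma\Cc^{1/p}},\qquad r=\frac{\eta^p}{8\Jm^{p-1}} .
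\]
Let $K,n,m$ be positive integers such that
\begin{align}
K&\geq\frac{1}{\log(1/\gamma)}\log\frac{32\Jm}{(1-\gamma)\varepsilon},\label{eq:K}\\
n&\geq8\Big(\frac{\Jm}{\eta}\Big)^{2p}\log\frac{4K\cN(r,\cF,n,\mu)}{\delta},\label{eq:n}\\
\theta(\eta,m)&\leq\frac{\delta}{4n|\bA|K}.\label{eq:m}
\end{align}
Then, with probability at least $1-\delta$,
\[
\|J^{\pih_K}-J^*\|_{p,\varrho}\leq\frac{2\gamma}{(1-\gamma)^2}\Cc^{1/p}\,d_{p,\mu}(T\cF,\cF)+\varepsilon .
\]
\end{theorem}

The conclusion and condition \eqref{eq:m} are those of \cite[Theorem 1]{YHX}. As required there, $K$ is linear in $\log(1/\varepsilon)$, $\log\Jm$ and $\log(1/(1-\gamma))$, and $n$ is polynomial in $\log\cN$, $1/\varepsilon$, $\log(1/\delta)$ and $\Jm$. The condition on $n$ is implicit in both versions, and every large $n$ meets it when $\log\cN=o(n)$. The proof in \cite{YHX} asks for $n>128(2\Jm/\eta)^{2p}\log(32K\cN/\delta)$ and for a $K$ that grows linearly with $p$, so \eqref{eq:K} and \eqref{eq:n} also improve the constants.

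The one other difference is the covering radius, which is printed in \cite{YHX} as $\eta^p/8$. If $p=1$ or $\Jm\leq1$, then $r\geq\eta^p/8$, and Theorem \ref{thm:main} contains the printed statement. In general $r/\Jm=(\eta/\Jm)^p/8$, so $r$ is the printed radius with costs measured in units of $\Jm$. Without this normalization the statement is false for every $p>1$, as Section \ref{sec:radius} shows.

\section{Proof of the main result}\label{sec:proof}

\subsection{Error propagation}

For $f\in B(\bS)$ and $M\geq0$, define the seminorm
\[
\|f\|_{(M)}\triangleq\sup_{\nu\in\cD_M}\|f\|_{p,\nu}.
\]
Clearly $\|f\|_{(0)}=\|f\|_{p,\varrho}$ and $\|f\|_{(M)}\leq\|f\|_\infty$. Assumption \ref{as:conc} gives
\begin{equation}\label{eq:change}
\|f\|_{(M)}\leq c_M^{1/p}\|f\|_{p,\mu},\qquad M\geq1 .
\end{equation}
The following lemma is the only place where the form of the risk measure matters.

\begin{lemma}\label{lem:shift}
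Let $U$ be $T$ or $T^\pi$ for some policy $\pi$. For all $f,g\in B(\bS)$ and $M\geq0$,
\[
\|Uf-Ug\|_{(M)}\leq\gamma\|f-g\|_{(M+1)} .
\]
\end{lemma}

Iterating it once along the algorithm and once along the returned policy gives the next bound.

\begin{lemma}\label{lem:prop}
Let Assumptions \ref{as:cost} and \ref{as:conc} hold. If $\|\Jh_{k+1}-T\Jh_k\|_{p,\mu}\leq\beta$ for $0\leq k<K$, then
\[
\|J^{\pih_K}-J^*\|_{p,\varrho}\leq\frac{2\gamma}{(1-\gamma)^2}\Cc^{1/p}\beta+\frac{4\gamma^{K+1}\Jm}{1-\gamma}.
\]
\end{lemma}

\subsection{Sampling error}

It remains to control a single iteration.

\begin{lemma}\label{lem:step}
Let Assumptions \ref{as:cost} and \ref{as:est} hold, let $\eta>0$, and put $r=\eta^p/(8\Jm^{p-1})$. Let $\Jh$ be the result of one iteration of Algorithm \ref{alg} from a fixed $J\in\cF$. Then
\[
\|\Jh-TJ\|_{p,\mu}\leq d_{p,\mu}(TJ,\cF)+7\eta
\]
except with probability at most
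\[
n|\bA|\,\theta(\eta,m)+2\cN(r,\cF,n,\mu)\exp\Big[-\frac n8\Big(\frac{\eta}{\Jm}\Big)^{2p}\Big].
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
The samples of iteration $k$ are fresh, so Lemma \ref{lem:step} applies conditionally on the earlier iterations, with $J=\Jh_k\in\cF$. By \eqref{eq:m} and \eqref{eq:n}, its failure probability is at most $\delta/(4K)+\delta/(2K)$. Hence, with probability at least $1-\delta$, the hypothesis of Lemma \ref{lem:prop} holds with $\beta=d_{p,\mu}(T\cF,\cF)+7\eta$. In the resulting bound, $7\eta$ contributes $7\varepsilon/8$ by the definition of $\eta$, and the last term is at most $\varepsilon/8$ by \eqref{eq:K}.
\end{IEEEproof}

\section{The covering radius}\label{sec:radius}

This section is not needed for the proof. In the proof of \cite[Lemma 4]{YHX}, Pollard's inequality is applied to the functions $|f-TJ|^p$, but the covering number of $\cF$ is inserted without the Lipschitz constant of the $p$th power. The following risk-neutral example shows that the omission affects the statement itself.

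\begin{example}
Fix $p>1$ and $b>0$. Let $\bS=[0,2]$, $\bA=\{0,1\}$ and $\gamma=1/2$. Let $\mu=\varrho$ be uniform on $\bS$, let $P(\cdot|s,a)$ be uniform on $[a,a+1]$, and set
\[
c(s,a)=4b\,\mathbf{1}_{\{s>1\}}+b(1-a).
\]
Take $\rho_{s,a}$ to be the expectation and $\hat\rho_m$ the sample mean. Assumptions \ref{as:cost}--\ref{as:conc} hold with $\Jm=10b$ and $\Cc=2$. The policy $\pi\equiv0$ is optimal, with risk-to-go $4b\,\mathbf{1}_{\{s>1\}}+2b$. The policy $\pi\equiv1$ has risk-to-go $4b\,\mathbf{1}_{\{s>1\}}+4b$, so its loss is $2b$ at every state.

Let $\cF$ consist of the functions in $B(\bS;\Jm)$ that either vanish off a finite set or omit both values $0$ and $4b$. Those of the second kind are uniformly dense in $B(\bS;\Jm)$, so $d_{p,\mu}(T\cF,\cF)=0$. Start from $\Jh_0=0$. If $\Jh_k$ vanishes off a finite set, then almost surely $y_i=4b\,\mathbf{1}_{\{s_i>1\}}$ for all $i$. Some function of the first kind fits these data exactly and none of the second kind does, so $\Jh_{k+1}$ also vanishes off a finite set. Thus almost surely $\pih_K\equiv1$, and the loss is $2b$ for all $K$, $n$ and $m$.

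Now take $\varepsilon=b$, so that $\eta^p/8=b^p/(16\cdot32^p)$. For large $b$ this exceeds $2\Jm$, and then $\cN(\eta^p/8,\cF,n,\mu)=1$ for every $n$. With the radius $\eta^p/8$, the theorem would promise a loss of at most $b$ for suitable $K$, $n$ and $m$, which is false. The same argument excludes the radius $\eta^p/(8\Jm^{q})$ for every $q<p-1$.
\end{example}

\section{Conclusion}\label{sec:concl}

We have derived the $p$-norm guarantee of \cite{YHX} from one contraction inequality and one exponential moment bound. The argument also explains the weights $M\gamma^{M-1}$ in $\Cc$: the factor $M$ counts the ways of dividing $M$ steps between the iterations of the algorithm and the execution of the returned policy. We have not revisited the supremum norm and stochastic dominance results of \cite{YHX}.

\begin{thebibliography}{99}

\bibitem{Rus10} A.~Ruszczy\'nski, ``Risk-averse dynamic programming for Markov decision processes,'' \emph{Mathematical Programming}, vol.~125, pp.~235--261, 2010.

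\bibitem{YHX} P.~Yu, W.~B.~Haskell, and H.~Xu, ``Approximate value iteration for risk-aware Markov decision processes,'' arXiv:1701.01290, 2017.

\bibitem{SY94} S.~P.~Singh and R.~C.~Yee, ``An upper bound on the loss from approximate optimal-value functions,'' \emph{Machine Learning}, vol.~16, pp.~227--233, 1994.

\bibitem{BT96} D.~P.~Bertsekas and J.~N.~Tsitsiklis, \emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.

\bibitem{Mun07} R.~Munos, ``Performance bounds in $L_p$-norm for approximate value iteration,'' \emph{SIAM Journal on Control and Optimization}, vol.~46, pp.~541--561, 2007.

\bibitem{MS08} R.~Munos and C.~Szepesv\'ari, ``Finite-time bounds for fitted value iteration,'' \emph{Journal of Machine Learning Research}, vol.~9, pp.~815--857, 2008.

\bibitem{Sch12} B.~Scherrer, V.~Gabillon, M.~Ghavamzadeh, and M.~Geist, ``Approximate modified policy iteration,'' arXiv:1205.3054, 2012.

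\bibitem{HCK26} M.~Hau{\ss}mann, M.~M.~\c{C}elikok, and M.~Kandemir, ``Fitted Q-iteration with continuous actions and adaptive data: Smoothed coverage and minimax rates,'' arXiv:2605.05791, 2026.

\bibitem{CJ19} J.~Chen and N.~Jiang, ``Information-theoretic considerations in batch reinforcement learning,'' in \emph{International Conference on Machine Learning}, 2019, arXiv:1905.00360.

\bibitem{PXKG22} K.~Panaganti, Z.~Xu, D.~Kalathil, and M.~Ghavamzadeh, ``Robust reinforcement learning using offline data,'' arXiv:2208.05129, 2022.

\bibitem{Pol84} D.~Pollard, \emph{Convergence of Stochastic Processes}. Springer, 1984.

\bibitem{VW96} A.~W.~van der Vaart and J.~A.~Wellner, \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\end{thebibliography}

\appendix

\section*{Proof of Lemma \ref{lem:shift}}
\begin{IEEEproof}
Let $h=|f-g|$. At each $s$, choose the action and the measure in \eqref{eq:dual} that maximize the integral of $h$. This defines an admissible kernel $Q$ with $[Qh](s)=\max_a\rho_{s,a}(h)$. Two maxima, or two minima, differ by at most the largest difference of corresponding terms, so $|Uf-Ug|\leq\gamma Qh$. If $\nu\in\cD_M$, then $\nu Q\in\cD_{M+1}$, and Jensen's inequality gives
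\[
\|Uf-Ug\|_{p,\nu}\leq\gamma\|Qh\|_{p,\nu}\leq\gamma\|h\|_{p,\nu Q}\leq\gamma\|h\|_{(M+1)} .
\]
Take the supremum over $\nu$.
\end{IEEEproof}

\section*{Proof of Lemma \ref{lem:prop}}
\begin{IEEEproof}
Write $\Jh_{k+1}-J^*=(\Jh_{k+1}-T\Jh_k)+(T\Jh_k-TJ^*)$. For $M\geq1$, inequality \eqref{eq:change} and Lemma \ref{lem:shift} give
\[
\|\Jh_{k+1}-J^*\|_{(M)}\leq c_M^{1/p}\beta+\gamma\|\Jh_k-J^*\|_{(M+1)} .
\]
Iterating $K$ times, and using $\|\Jh_0-J^*\|_\infty\leq2\Jm$, we get
\begin{equation}\label{eq:value}
\|\Jh_K-J^*\|_{(M)}\leq\beta\sum_{j\geq0}\gamma^jc_{M+j}^{1/p}+2\gamma^K\Jm .
\end{equation}
Let $\pi=\pih_K$. Since $T^\pi\Jh_K=T\Jh_K$,
\[
J^\pi-J^*=(T^\pi J^\pi-T^\pi J^*)+(T^\pi J^*-T^\pi\Jh_K)+(T\Jh_K-TJ^*).
\]
Lemma \ref{lem:shift}, applied to each term, gives for $M\geq0$
\[
\|J^\pi-J^*\|_{(M)}\leq\gamma\|J^\pi-J^*\|_{(M+1)}+2\gamma\|\Jh_K-J^*\|_{(M+1)} .
\]
Iterate this from $M=0$. The remainder after $M$ steps is at most $2\gamma^M\Jm$, which tends to zero. Inserting \eqref{eq:value}, we obtain
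\[
\|J^\pi-J^*\|_{p,\varrho}\leq2\sum_{M\geq1}\gamma^M\|\Jh_K-J^*\|_{(M)}
\leq2\beta\sum_{L\geq1}L\gamma^Lc_L^{1/p}+\frac{4\gamma^{K+1}\Jm}{1-\gamma},
\]
because exactly $L$ pairs with $M\geq1$ and $j\geq0$ satisfy $M+j=L$. The weights $(1-\gamma)^2L\gamma^{L-1}$ sum to one, so concavity of $t\mapsto t^{1/p}$ bounds the last series by $\gamma(1-\gamma)^{-2}\Cc^{1/p}$.
\end{IEEEproof}

\section*{Proof of Lemma \ref{lem:step}}
\begin{IEEEproof}
Put $g=TJ$, $x=(\eta/\Jm)^p$ and $\cN=\cN(r,\cF,n,\mu)$. For $f\in\cF$, the loss $\ell_f=|f-g|^p/(2\Jm)^p$ takes values in $[0,1]$. Let $\sigma_1,\dots,\sigma_n$ be i.i.d.\ uniform signs, independent of the samples, and set
\[
Z=\sup_{f\in\cF}\Big|\int\ell_f\,d\mu-\frac1n\sum_i\ell_f(s_i)\Big|,\qquad
W=\sup_{f\in\cF}\Big|\frac1n\sum_i\sigma_i\ell_f(s_i)\Big| .
\]
For $\lambda>0$ and an independent copy $(s_i')$ of $(s_i)$,
\[
\mathbb{E}e^{\lambda Z}
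\leq\mathbb{E}\exp\Big[\lambda\sup_{f\in\cF}\Big|\frac1n\sum_i\sigma_i\big(\ell_f(s_i')-\ell_f(s_i)\big)\Big|\Big]
\leq\mathbb{E}e^{2\lambda W}.
\]
The first step is Jensen's inequality in $(s_i')$, and the signs may be inserted because exchanging $s_i$ with $s_i'$ preserves the joint law. The second step is the triangle inequality followed by $e^{u+v}\leq(e^{2u}+e^{2v})/2$.

Condition on $(s_i)$ and fix a smallest $r$-cover. Since $|\ell_f-\ell_{f'}|\leq p|f-f'|/(2\Jm)$, restricting the supremum in $W$ to the cover lowers it by at most $pr/(2\Jm)=px/16$. For each $f$ in the cover, $\cosh t\leq e^{t^2/2}$ gives $\mathbb{E}_\sigma\exp[\pm\frac{2\lambda}{n}\sum_i\sigma_i\ell_f(s_i)]\leq e^{2\lambda^2/n}$. Sum over the cover and the two signs, and average over $(s_i)$, to get
\[
\mathbb{E}e^{\lambda Z}\leq2\cN\exp\big[\lambda px/8+2\lambda^2/n\big].
\]
By Markov's inequality with $\lambda=nx/4$, we have $Z\leq(1+p/8)x\leq(5/4)^px$ except with probability $2\cN e^{-nx^2/8}$.

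Write $\|v\|_n=(n^{-1}\sum_i|v_i|^p)^{1/p}$, and identify a function with its values at the $s_i$. Since $|u-v|^p\leq|u^p-v^p|$ for $u,v\geq0$, the bound on $Z$ implies
\[
\big|\,\|f-g\|_n-\|f-g\|_{p,\mu}\big|\leq2\Jm Z^{1/p}\leq5\eta/2\qquad\text{for all }f\in\cF .
\]
By Assumption \ref{as:est}, applied conditionally on $(s_i)$, all $n|\bA|$ risk estimates are accurate to within $\eta$ except with probability $n|\bA|\theta(\eta,m)$. When they are, $|y_i-g(s_i)|\leq\eta$ for every $i$. Outside the two exceptional events, therefore,
\[
\big|\,\|f-y\|_n-\|f-g\|_{p,\mu}\big|\leq7\eta/2\qquad\text{for all }f\in\cF .
\]
As $\Jh$ minimizes $\|f-y\|_n$ over $\cF$, it minimizes $\|f-g\|_{p,\mu}$ to within $7\eta$.
\end{IEEEproof}

\end{document}
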